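\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Matsuda--Miyatake theorem on adjoints of partitioned Runge--Kutta methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let an ordinary differential equation be discretized by a partitioned Runge--Kutta (PRK) method, and its adjoint system by a generalized PRK method with matching coefficients.
Matsuda and Miyatake [J. Comput. Appl. Math., 388 (2021), 113308] proved that the adjoint computation then returns the exact gradient, with respect to the initial value, of a differentiable function of the numerical solution.
We give a shorter, self-contained proof for explicit and implicit methods, under the same coefficient conditions and the usual assumption that the stages depend differentiably on the initial value.
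The adjoint variable is paired with the numerical solution itself, instead of with its variation.
In one step this pairing changes by a weighted sum of terms of the form ``vector field minus its linear part'', and such terms are stationary.
The proof uses neither the variational system nor the Lagrange multiplier rule.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let $f:\bbR^d\to\bbR^d$ be continuously differentiable, and let $x_n(\theta)$, $n=0,\dots,N$, be a numerical solution with step size $h$ of the initial value problem
\begin{equation}\label{ode}
\frac{\rmd}{\rmd t}x(t;\theta)=f(x(t;\theta)),\qquad x(0;\theta)=\theta .
\end{equation}
Given a differentiable function $C:\bbR^d\to\bbR$, we want the gradient $\nabla_\theta C(x_N(\theta))$ at a point $\theta=\theta_*$.
Such gradients drive, for instance, variational data assimilation~\cite{di86} and the training of networks whose layers are time steps~\cite{hr18}.

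An arbitrary discretization of the adjoint system of \eqref{ode} only approximates this gradient.
For Runge--Kutta (RK) methods, Sanz-Serna~\cite{ss16} described a discretization that makes no error.
Matsuda and Miyatake~\cite{mm21} did the same for partitioned RK (PRK) methods.
Their adjoint scheme has four coefficient matrices and is called a generalized PRK (GPRK) method.
Their result is Theorem~\ref{thm:main} below, and our purpose is to simplify its proof.
We know of two earlier routes to it.\footnote{Statement and equation numbers in cited papers refer to their arXiv versions.}
\begin{itemize}
\item
The proof in~\cite{mm21} rests on a conservation law.
The variational system is discretized by the PRK method, and its numerical solution $\delta_n$ is identified with a directional derivative of $x_n(\theta)$.
The update formula for $\delta_n$ is multiplied by that for the adjoint variable $\lambda_n$, the stage formulas of both schemes are inserted, and the result is sorted into sums whose coefficients vanish.
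This shows that $\lambda_n^\top\delta_n$ is constant.
The technique follows~\cite{ss16} and goes back to Cooper~\cite{co87}.
\item
The second route uses Lagrange multipliers, as Hager~\cite{ha00} did for RK methods.
In this way Herty, Pareschi and Steffensen~\cite[Proposition~2.1]{hps13} had found the same four matrices for implicit--explicit RK methods in optimal control.
Narayanamurthi, R\"omer and Sandu~\cite[Lemmas~2.1 and~2.6]{nrs20} treated generalized additive RK methods, which include PRK methods.
One attaches a multiplier to every equation of the scheme and differentiates the Lagrangian with respect to all states and stages.
One then passes to new unknowns, dividing by the weights, and reverses the direction of the scheme to reach the GPRK form.
Finally, the multiplier rule identifies $\lambda_0$ with the gradient.
\end{itemize}
For a general one-step method, Tran, Southworth and Leok~\cite{tsl24} describe the discrete adjoint as the cotangent lift of the method.
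To obtain Theorem~\ref{thm:main} from that description, one must still show that the GPRK formulas compute the lift.

The proof given here evaluates a single scalar, $\lambda_{n+1}^\top x_{n+1}(\theta)-\lambda_n^\top x_n(\theta)$, with the adjoint variables held fixed.
The result is visibly stationary at $\theta_*$, and the theorem follows.
Compared with the first route, the variational scheme disappears with its states, stages and slopes, and the two update formulas are never multiplied together.
Compared with the second, there is no intermediate adjoint scheme to derive and transform, no division by the weights, and no appeal to the multiplier rule.
Only the variables in the statement of the theorem occur, and the only outside fact used is the chain rule.

Our contribution is this shortening; the ingredients have precedents.
Pairing a fixed adjoint variable with a perturbed trajectory is the idea behind the increment formulas of optimal control~\cite{ro59}, and it also underlies the multiplier rule.
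Relation \eqref{back} below is the backward form of the adjoint stages found in~\cite[(2.16)]{hps13}.
Identity \eqref{key} is a GPRK counterpart of the bilinear identity in~\cite[Lemma~2.5]{ss16}.
Both relations are proved here directly.

Section~\ref{sec:prelim} explains the idea in continuous time and recalls the RK case.
Section~\ref{sec:prk} contains the theorem and its proof, Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

This section is background; the proof in Section~\ref{sec:prk} does not depend on it.
For a vector-valued function, $\nabla$ denotes the Jacobian matrix.
The gradient of a scalar function is a column vector.

\subsection{Adjoint method}

Suppose that $x(t;\theta_*)$ exists on $[0,T]$, where $T=Nh$, and put $J(t)=\nabla_x f(x(t;\theta_*))$.
The adjoint system is
\begin{equation}\label{adj}
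\frac{\rmd}{\rmd t}\lambda(t)=-J(t)^\top\lambda(t).
\end{equation}
Fix a solution $\lambda$ and let $\theta$ vary near $\theta_*$.
By the product rule,
\begin{equation}\label{cont}
\frac{\rmd}{\rmd t}\bigl(\lambda(t)^\top x(t;\theta)\bigr)
=\lambda(t)^\top\bigl(f(x(t;\theta))-J(t)\,x(t;\theta)\bigr).
\end{equation}
The right-hand side has zero $\theta$-gradient at $\theta_*$, by the definition of $J(t)$.
Hence the $\theta$-gradient of $\lambda(t)^\top x(t;\theta)$ at $\theta_*$ is the same at $t=0$ and at $t=T$.
If $\lambda(T)=\nabla_xC(x(T;\theta_*))$, this says that $\lambda(0)$ is the gradient of $C(x(T;\theta))$ at $\theta_*$.

\subsection{Exact gradients for Runge--Kutta methods}

An $s$-stage RK method $(a,b)$ for \eqref{ode}, started from $x_0=\theta$, and an $s$-stage RK method $(A,B)$ for \eqref{adj} read
\begin{align}
x_{n+1}&=x_n+h\sum_{i=1}^s b_if(X_{n,i}),&
X_{n,i}&=x_n+h\sum_{j=1}^s a_{ij}f(X_{n,j}),\label{rk}\\
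\lambda_{n+1}&=\lambda_n-h\sum_{j=1}^s B_jJ_{n,j}^\top\Lambda_{n,j},&
\Lambda_{n,i}&=\lambda_n-h\sum_{j=1}^s A_{ij}J_{n,j}^\top\Lambda_{n,j},\label{rkadj}
\end{align}
where $J_{n,j}=\nabla_xf(X_{n,j}(\theta_*))$.

\begin{theorem}[Sanz-Serna~\cite{ss16}]\label{thm:rk}
Let the stages in \eqref{rk} be defined for $\theta$ near $\theta_*$ and differentiable at $\theta_*$.
Suppose that $B_j=b_j$ and $b_iA_{ij}+B_ja_{ji}=b_iB_j$ for all $i,j$.
Then every solution of \eqref{rkadj} with $\lambda_N=\nabla_xC(x_N(\theta_*))$ satisfies $\lambda_0=\nabla_\theta C(x_N(\theta))|_{\theta=\theta_*}$.
\end{theorem}

We recover this theorem in Example~\ref{ex:rk}.

\section{Partitioned Runge--Kutta methods}
\label{sec:prk}

Split the vectors of $\bbR^d$ into two blocks, $x=(x^{[1]},x^{[2]})$, and split $f$ accordingly.
From now on, $p,q$ range over the blocks, $i,j$ range over $1,\dots,s$, and the steps are $n=0,\dots,N-1$.
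The PRK method with coefficients $(a^{[p]},b^{[p]})$ starts from $x_0=\theta$ and sets
\begin{subequations}\label{prk}
\begin{align}
x_{n+1}^{[p]}&=x_n^{[p]}+h\sum_i b_i^{[p]}k_{n,i}^{[p]},\label{prk1}\\
k_{n,i}^{[p]}&=f^{[p]}(X_{n,i}),\label{prk2}\\
X_{n,i}^{[p]}&=x_n^{[p]}+h\sum_j a_{ij}^{[p]}k_{n,j}^{[p]}.\label{prk3}
\end{align}
\end{subequations}
The GPRK method of~\cite{mm21}, applied along the numerical solution that starts at $\theta_*$, is
\begin{subequations}\label{gprk}
\begin{align}
\lambda_{n+1}^{[p]}&=\lambda_n^{[p]}-h\sum_{j,q}B_j^{[pq]}l_{n,j}^{[pq]},\label{gprk1}\\
l_{n,j}^{[pq]}&=\bigl(\nabla_{x^{[p]}}f^{[q]}(X_{n,j}(\theta_*))\bigr)^\top\Lambda_{n,j}^{[q]},\label{gprk2}\\
\Lambda_{n,i}^{[p]}&=\lambda_n^{[p]}-h\sum_{j,q}A_{ij}^{[pq]}l_{n,j}^{[pq]}.\label{gprk3}
\end{align}
\end{subequations}
Thus $x$, $k$, $X$ are functions of $\theta$, whereas $\lambda$, $l$, $\Lambda$ are constant vectors.

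The following is the main theorem of~\cite{mm21}, with its six lines of coefficient conditions indexed by $p$ and $q$.
We state explicitly that the stages are differentiable, which is tacit there when the scheme is linearized.
This holds for all explicit methods, and for implicit methods with nondegenerate stage equations (Remark~\ref{rem:solve}).

\begin{theorem}[{Matsuda and Miyatake~\cite[Theorem~2]{mm21}}]\label{thm:main}
Let the stages in \eqref{prk} be defined for $\theta$ near $\theta_*$ and differentiable at $\theta_*$.
Suppose that, for all $i,j,p,q$,
\begin{align}
B_j^{[pq]}&=b_j^{[q]},\label{condB}\\
b_i^{[p]}A_{ij}^{[pq]}+B_j^{[pq]}a_{ji}^{[p]}&=b_i^{[p]}B_j^{[pq]}.\label{condA}
\end{align}
Then every solution of \eqref{gprk} with $\lambda_N=\nabla_xC(x_N(\theta_*))$ satisfies
\[
\lambda_0=\nabla_\theta C(x_N(\theta))\big|_{\theta=\theta_*}.
\]
\end{theorem}

\begin{proof}
Fix $n$, omit it from $k,X,l,\Lambda$, and write $J_j^{[q]}=\nabla_xf^{[q]}(X_j(\theta_*))$.
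Subtract \eqref{gprk1} from \eqref{gprk3}, multiply by $b_i^{[p]}$ and use \eqref{condA}:
\begin{equation}\label{back}
b_i^{[p]}\Lambda_i^{[p]}=b_i^{[p]}\lambda_{n+1}^{[p]}+h\sum_{j,q}a_{ji}^{[p]}B_j^{[pq]}l_j^{[pq]}.
\end{equation}
For every $\theta$ near $\theta_*$ we now obtain the discrete form of \eqref{cont}:
\begin{align}
\lambda_{n+1}^\top x_{n+1}-\lambda_n^\top x_n
&=\lambda_{n+1}^\top(x_{n+1}-x_n)+(\lambda_{n+1}-\lambda_n)^\top x_n\notag\\
&=h\sum_{i,p}b_i^{[p]}(\lambda_{n+1}^{[p]})^\top k_i^{[p]}
 -h\sum_{j,p,q}B_j^{[pq]}(l_j^{[pq]})^\top\Bigl(X_j^{[p]}-h\sum_ia_{ji}^{[p]}k_i^{[p]}\Bigr)\notag\\
&=h\sum_{i,p}b_i^{[p]}(\Lambda_i^{[p]})^\top k_i^{[p]}
 -h\sum_{j,p,q}B_j^{[pq]}(l_j^{[pq]})^\top X_j^{[p]}\notag\\
&=h\sum_{j,q}b_j^{[q]}(\Lambda_j^{[q]})^\top\bigl(k_j^{[q]}-J_j^{[q]}X_j\bigr).\label{key}
\end{align}
The second line uses \eqref{prk1} and \eqref{gprk1}; its last bracket is $x_n^{[p]}$, by \eqref{prk3}.
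The third line replaces the total coefficient of $k_i^{[p]}$ by means of \eqref{back}.
The fourth uses \eqref{gprk2} and \eqref{condB}.

By the chain rule, $k_j^{[q]}-J_j^{[q]}X_j=f^{[q]}(X_j(\theta))-J_j^{[q]}X_j(\theta)$ has zero derivative at $\theta_*$.
So the gradient of $\lambda_n^\top x_n(\theta)$ at $\theta_*$ does not depend on $n$.
For $n=0$ it is $\lambda_0$, and for $n=N$ it is $(\nabla_\theta x_N)^\top\nabla_xC(x_N)=\nabla_\theta C(x_N)$, evaluated at $\theta_*$.
\end{proof}

\begin{remark}\label{rem:conserve}
The conservation law proved in~\cite{mm21} is also contained in \eqref{key}.
The derivation of \eqref{key} uses neither \eqref{prk2} nor the dependence on $\theta$.
It therefore applies to any vectors $\delta,m,D$ that satisfy \eqref{prk1} and \eqref{prk3} in place of $x,k,X$.
In the discretized variational system $m_j^{[q]}=J_j^{[q]}D_j$, so the right-hand side vanishes and $\lambda_{n+1}^\top\delta_{n+1}=\lambda_n^\top\delta_n$.
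\end{remark}

\begin{remark}\label{rem:solve}
The hypotheses are met in the usual situation.
Eliminate $X_j$ by \eqref{prk3}, and let $M_n$ be the Jacobian of the equations $k_j^{[q]}-f^{[q]}(X_j)=0$ with respect to the slopes $k_i^{[p]}$, at the solution belonging to $\theta_*$.
If every $M_n$ is nonsingular, the implicit function theorem provides differentiable stages.
Suppose also that all weights are nonzero, as in~\cite{mm21}.
Then \eqref{condB} and \eqref{condA} have the unique solution
\[
B_j^{[pq]}=b_j^{[q]},\qquad A_{ij}^{[pq]}=b_j^{[q]}\bigl(1-a_{ji}^{[p]}/b_i^{[p]}\bigr),
\]
and, given \eqref{gprk1}, relations \eqref{gprk3} and \eqref{back} are equivalent.
With \eqref{gprk2} inserted, \eqref{back} is a linear system with matrix $M_n^\top$ for the vectors $b_i^{[p]}\Lambda_i^{[p]}$.
Hence \eqref{gprk} has exactly one solution for each $\lambda_N$.
If a weight vanishes, the theorem remains true, but coefficients satisfying \eqref{condB} and \eqref{condA} need not exist.
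\end{remark}

\section{Examples}
\label{sec:examples}

We show what \eqref{back} and \eqref{key} become in three cases, keeping the notation of the proof.

\begin{exam}[RK methods]\label{ex:rk}
The proof is the same for any number of blocks.
With a single block, \eqref{prk} and \eqref{gprk} are \eqref{rk} and \eqref{rkadj}, and \eqref{key} reads
\[
\lambda_{n+1}^\top x_{n+1}-\lambda_n^\top x_n=h\sum_j b_j\Lambda_j^\top\bigl(f(X_j)-J_jX_j\bigr).
\]
This is \eqref{cont} integrated by the quadrature rule of the method, and it proves Theorem~\ref{thm:rk}.
\end{exam}

\begin{exam}[Symplectic Euler method]
Let $s=1$, $b_1^{[1]}=b_1^{[2]}=1$, $a_{11}^{[1]}=1$ and $a_{11}^{[2]}=0$.
The conditions give $B_1^{[pq]}=1$, $A_{11}^{[1q]}=0$ and $A_{11}^{[2q]}=1$.
Hence $X_1=(x_{n+1}^{[1]},x_n^{[2]})$ and $\Lambda_1=(\lambda_n^{[1]},\lambda_{n+1}^{[2]})$, and \eqref{key} is
\[
\lambda_{n+1}^\top x_{n+1}-\lambda_n^\top x_n=\Lambda_1^\top(x_{n+1}-x_n)+(\lambda_{n+1}-\lambda_n)^\top X_1 .
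\]
Each block carries one of the two forms of the product rule for differences.
\end{exam}

\begin{exam}[Explicit methods with unequal weights]
Let $a_{ij}^{[p]}=0$ for $j\ge i$, and let the weights be nonzero, possibly with $b^{[1]}\ne b^{[2]}$.
Then \eqref{back} becomes
\[
\Lambda_i^{[p]}=\lambda_{n+1}^{[p]}+\frac{h}{b_i^{[p]}}\sum_{j>i}a_{ji}^{[p]}\bigl(b_j^{[1]}l_j^{[p1]}+b_j^{[2]}l_j^{[p2]}\bigr),\qquad i=s,\dots,1 .
\]
Together with \eqref{gprk1} and \eqref{gprk2}, this computes $\lambda_n$ explicitly from $\lambda_{n+1}$.
The resulting gradient is exact for every step size.
\end{exam}

\section{Concluding remarks}
\label{sec:conclusion}

Under conditions \eqref{condB} and \eqref{condA}, the PRK and GPRK methods reproduce the elementary formula \eqref{cont} in the form \eqref{key}.
Applied to a numerical solution with differentiable stages, this identity gives the theorem of Matsuda and Miyatake after one use of the chain rule.
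Applied to the discretized variational system, it gives their conservation law, which is thus a second consequence of \eqref{key} and is not needed to obtain the gradient.

\begin{thebibliography}{10}

\bibitem{co87}
G.J. Cooper, Stability of Runge--Kutta methods for trajectory problems, IMA J. Numer. Anal. 7 (1987) 1--13.

\bibitem{hr18}
E. Haber, L. Ruthotto, Stable architectures for deep neural networks, Inverse Problems 34 (2018) 014004.

\bibitem{ha00}
W.W. Hager, Runge--Kutta methods in optimal control and the transformed adjoint system, Numer. Math. 87 (2000) 247--282.

\bibitem{hps13}
M. Herty, L. Pareschi, S. Steffensen, Implicit--explicit Runge--Kutta schemes for numerical discretization of optimal control problems, SIAM J. Numer. Anal. 51 (2013) 1875--1899. arXiv:1202.1166.

\bibitem{di86}
F.-X. Le Dimet, O. Talagrand, Variational algorithms for analysis and assimilation of meteorological observations: theoretical aspects, Tellus A 38 (1986) 97--110.

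\bibitem{mm21}
T. Matsuda, Y. Miyatake, Generalization of partitioned Runge--Kutta methods for adjoint systems, J. Comput. Appl. Math. 388 (2021) 113308. arXiv:2003.09789.

\bibitem{nrs20}
M. Narayanamurthi, U. R\"omer, A. Sandu, Goal-oriented a posteriori estimation of numerical errors in the solution of multiphysics systems, arXiv:2001.08824 (2020).

\bibitem{ro59}
L.I. Rozonoer, L.S. Pontryagin's maximum principle in the theory of optimum systems I, Automat. Remote Control 20 (1959) 1288--1302.

\bibitem{ss16}
J.M. Sanz-Serna, Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more, SIAM Rev. 58 (2016) 3--33. arXiv:1503.04021.

\bibitem{tsl24}
B.K. Tran, B.S. Southworth, M. Leok, On properties of adjoint systems for evolutionary PDEs, arXiv:2404.02320 (2024).

\end{thebibliography}

\end{document}
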